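\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\ri}{\operatorname{ri}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{When Is a Regularized MDP Exactly a Finite Stochastic MDP?\\
\large A Sharp Smoothness Threshold for Regularizers with an Entropy Term}
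\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Markov decision processes (MDPs) are known to be strictly more general than stochastic-reward MDPs with the same states and the same $n\geq3$ actions. We ask whether the gap survives when the stochastic model may be larger but must stay finite. Consider regularizers that are a positive multiple of the entropy plus a concave function $\psi$. If $\psi$ is $n$ times continuously differentiable on the closed simplex, we show that the gap disappears: one stochastic MDP, whose actions are finitely many lotteries over the original actions, gives exactly the regularized values and policies for all rewards, transition probabilities and discount factors below one. The order $n$ is sharp. For $n\geq3$ and $0<\beta<1$, a generic strongly concave $\psi$ of class $C^{n-1,\beta}$ yields a value function that no finite stochastic MDP, with rewards affine in the original ones, matches on any open set of rewards. Without the entropy term, the equivalence holds for $C^n$ regularizers with negative definite Hessian as long as the optimal policies stay in a prescribed compact set of fully mixed policies. We also give sparse Tsallis regularizers that have no lottery representation valid for all rewards.
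\end{abstract}

\section{Introduction}

There are two standard ways to obtain randomized optimal behavior in a Markov decision process (MDP). In reinforcement learning (RL), one adds to the reward a concave function of the policy. Shannon's entropy is the usual choice \cite{Ziebart}, Tsallis entropies are an alternative \cite{Lee}, and \cite{Geist} develops the general theory of regularized MDPs (R-MDPs). In econometrics, one adds random shocks to the reward and lets the agent see the current shocks before acting. This gives the dynamic discrete choice models of \cite{Rust}, also called stochastic MDPs (S-MDPs). The two approaches agree for the entropy and Gumbel shocks \cite{Ermon,MJ}, a fact that links inverse RL to structural estimation \cite{RawatRust}.

Mai and Jaillet \cite{MJ} asked how far this agreement extends. They showed that, with three or more actions, R-MDPs strictly subsume S-MDPs. To recover an equivalence, they replaced the noise distribution by a set of distributions, from which the most favorable one is selected. The selected distribution changes with the reward function. Their result therefore does not say whether a general regularizer describes an agent facing one fixed source of noise, which is what a structural model assumes when it predicts behavior under new rewards.

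The strict inclusion compares models with the same states and actions. An observer, however, need not see all the options an agent has. We therefore ask which R-MDPs are reproduced \emph{exactly} by some finite S-MDP. With $n$ denoting the number of actions, our contributions are the following.
\begin{itemize}
\item[(i)] Let each regularizer be a positive multiple of the entropy, however small, plus a concave $C^n$ function on the closed simplex. We show that the R-MDP is exactly an S-MDP on the same states whose actions are finitely many fixed lotteries (Theorem~\ref{th:main}). The lotteries and the noise depend on the regularizer alone. The entropy term can be dropped if the regularizer is $C^n$ with negative definite Hessian inside the simplex and the optimal policies stay in a prescribed compact subset of the interior (Corollary~\ref{cor:interior}).
\item[(ii)] We show that, for $n\geq3$, the order of smoothness $n$ cannot be lowered (Theorem~\ref{th:threshold}). In each H\"older class $C^{n-1,\beta}$ with $0<\beta<1$, a generic strongly concave term gives an R-MDP that no finite S-MDP reproduces, even locally. Here the S-MDP may have any finite number of extra states and actions, any transitions, any integrable noise, and rewards that are any affine function of the original ones.
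\item[(iii)] We show that, for $n\geq4$, Theorem~\ref{th:main} is false without its entropy term. The counterexamples are sparse Tsallis regularizers (Proposition~\ref{prop:sparse}).
\end{itemize}

The closest earlier results concern one-stage choice among the original actions. Random utility models are characterized there by sign conditions on mixed derivatives \cite{McFadden}. Each is a regularized model, and the converse fails \cite{HS,Feng,KimTewari}. Recent dynamic perturbed utility models are likewise presented as strict extensions of random utility ones \cite{YaoZhang}. Explaining random choice by a choice among lotteries goes back to \cite{Machina}. Approximate representations are also available: one can discretize the simplex, or use the fact that log-sum-exp functions approximate convex functions on compact sets \cite{Calafiore}. Their size grows as the error decreases. To our knowledge, neither an exact finite representation of this generality nor the threshold in (ii) was known. Our proof of (i) uses the Bergman kernel theorem of \cite{Tian,Catlin,Zelditch}, through the correspondence between entropy-like potentials and toric K\"ahler metrics \cite{Guillemin,Zelditch2}. Our proof of (ii) follows the metric entropy approach to Hilbert's thirteenth problem \cite{Vitushkin,KT}, and its new ingredient is a sharp entropy exponent for expected maxima.

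Section~\ref{sec:prelim} recalls the two frameworks and Section~\ref{sec:lottery} introduces S-MDPs over lotteries. Section~\ref{sec:relation} states the equivalence and the threshold. Section~\ref{sec:sparse} treats sparse regularizers and discusses the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix. We write $\Delta$ for the probability simplex in $\bbR^n$, $\ri\Delta$ for its relative interior, and $\cH(\pi)=-\sum_a\pi_a\ln\pi_a$. The space $C^n(\Delta)$ consists of the functions whose derivatives along $\Delta$, up to order $n$, extend continuously from $\ri\Delta$ to $\Delta$. By Whitney's extension theorem, these are the restrictions of $C^n$ functions on $\bbR^n$. In the Banach space $C^{n-1,\beta}(\Delta)$, the derivatives of order $n-1$ are $\beta$-H\"older. Hessians of regularizers are taken along $\Delta$.

\section{Preliminaries}\label{sec:prelim}

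We consider a finite state set $\cS$, actions $\cA=\{1,\ldots,n\}$ with $n\geq2$, transition probabilities $q(s'|s,a)$, rewards $r(a|s)$ and a discount factor $\gamma\in[0,1)$. A vector $V\in\bbR^{\cS}$ defines action values $w_s\in\bbR^n$ by
\[
w_{sa}=r(a|s)+\gamma\sum_{s'}q(s'|s,a)V(s').
\]

\textbf{Regularized MDPs.}
Each state has a continuous concave regularizer $\phi_s:\Delta\to\bbR$. An agent who uses the action distribution $\pi$ at $s$ receives $\phi_s(\pi)$ in addition to the reward. Put
\begin{equation}\label{eq:conj}
\phi_s^*(w)=\max_{\pi\in\Delta}\{w^\top\pi+\phi_s(\pi)\}.
\end{equation}
The value function $V^{\RE}$ is the unique solution of $V(s)=\phi_s^*(w_s)$, $s\in\cS$, and the maximizers in \eqref{eq:conj} form an optimal policy \cite{Geist}. A unique maximizer equals $\nabla\phi_s^*(w_s)$. As a function of $r$, the value $V^{\RE}(s;r)$ is nondecreasing and $(1-\gamma)^{-1}$-Lipschitz in the maximum norm.

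\textbf{Stochastic MDPs.}
A \emph{surplus function} on $\bbR^m$ is a function
\[
G(y)=\bbE\Big[\max_{1\leq j\leq m}\{y_j+\epsilon_j\}\Big],
\]
where $\epsilon$ is an integrable random vector with an arbitrary joint law. In an S-MDP, each state has its own noise law. At every visit a fresh noise vector is drawn and shown to the agent, who receives its coordinate for the chosen action on top of the reward. With $G_s$ the surplus function at $s$, the value function is the unique solution of $V(s)=G_s(w_s)$. It is optimal to choose an action with the largest sum of action value and noise \cite{Rust,MJ}.

\section{Stochastic MDPs over Lotteries}\label{sec:lottery}

In a random utility model, raising the value of one action cannot make another action more likely. A regularizer can produce this effect. For $n=3$ and $\phi(\pi)=\cH(\pi)-c(\pi_1-\pi_2)^2$, differentiating the optimality conditions at $w=0$ gives
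\[
\frac{\partial\pi_2}{\partial w_1}=\frac1{18}-\frac1{6+8c},
\]
which is positive for $c>3/2$. The same effect can arise under reward noise if the agent has an option that leads to action $1$ or action $2$ by chance. This suggests the following class of models.

\begin{definition}[Lottery S-MDP]
A lottery S-MDP assigns to each state $s$ finitely many lotteries $p_{s1},\ldots,p_{sm}\in\Delta$ and an integrable noise vector in $\bbR^m$. At each visit the agent sees a fresh draw $\epsilon$, selects an index $j$ and receives $\epsilon_j$. An action is then drawn from $p_{sj}$ and executed.
\end{definition}

This is an ordinary finite S-MDP on $\cS$. Its action $j$ has reward $\sum_ap_{sj}(a)r(a|s)$ and transition law $\sum_ap_{sj}(a)q(\cdot|s,a)$. Its Bellman update is $\bbE[\max_j\{p_{sj}^\top w_s+\epsilon_j\}]$.

\section{Exact Relation between Regularized and Stochastic MDPs}\label{sec:relation}

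A regularized agent chooses from a continuum of policies. Our first result shows that, under a smoothness condition, a finite menu and one noise law reproduce these choices without error.

\begin{theorem}\label{th:main}
Let $\phi=\eta\cH+\psi$, where $\eta>0$ and $\psi\in C^n(\Delta)$ is concave. There are finitely many lotteries $p_1,\ldots,p_m\in\Delta$ and an integrable random vector $\epsilon\in\bbR^m$ such that the following hold.
\begin{itemize}
\item[(i)] For every $w\in\bbR^n$,
\begin{equation}\label{eq:rep}
\phi^*(w)=\bbE\Big[\max_{1\leq j\leq m}\{p_j^\top w+\epsilon_j\}\Big].
\end{equation}
\item[(ii)] For every $w$, the maximizing index $j^*$ is almost surely unique, and $\bbE[p_{j^*}]$ is the maximizer in \eqref{eq:conj}.
\end{itemize}
Consequently, if every $\phi_s$ has this form, a single choice of lotteries and noise laws gives, for all $r$, $q$ and $\gamma\in[0,1)$, a lottery S-MDP with the same value function as the R-MDP. Under optimal behavior, the sequence of states and executed actions has the same law in both models.
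\end{theorem}

The proof writes $\phi^*$ as a weighted average of two functions. The first is a logit model over a fine grid of lotteries, chosen to be accurate in $n$ derivatives up to the boundary of the simplex. The second is a logit model over the original actions with the remaining error added to it. The logit noise density is positive, so a small error of this kind can be absorbed by changing that density.

The entropy term matters only near the boundary of $\Delta$, as the next statement shows.

\begin{corollary}\label{cor:interior}
Suppose each $\phi_s$ is continuous on $\Delta$ and is $C^n$ with negative definite Hessian on $\ri\Delta$. For every compact $K\subset\ri\Delta$, a single choice of lotteries and noise laws reproduces the value function and optimal policy of the R-MDP for all $(r,q,\gamma)$ whose regularized optimal policy lies in $K$ at every state.
\end{corollary}

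If the maximizer in \eqref{eq:conj} is interior for every $w$, then by continuity one set $K$ serves for all $q$, all $\|r\|_\infty\leq R$ and all $\gamma\leq\bar\gamma<1$. This covers the Tsallis regularizers $\sum_a\pi_a^\theta$ with $0<\theta<1$. It also covers $\sum_a c_a\sqrt{\pi_a(1-\pi_a)}$ with $c_a>0$, which \cite{MJ} derive from ambiguous noise with known marginal moments.

To show that $n$ derivatives are needed, we allow much more than lotteries and ask only that one value be matched.

\begin{definition}[Finite simulation]\label{def:sim}
Fix the transitions, discount factor and regularizers of an R-MDP. It is \emph{finitely simulated} at a state $s$, on a set $O$ of reward functions, if there is an S-MDP with finitely many states and actions such that:
\begin{itemize}
\item[(a)] its transitions, noise laws and discount factor $\hat\gamma<1$ do not depend on $r$;
\item[(b)] its rewards are affine functions of $r$;
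\item[(c)] its value at a designated state equals $V^{\RE}(s;r)$ for all $r\in O$.
\end{itemize}
\end{definition}

\begin{theorem}\label{th:threshold}
Let $n\geq3$, $0<\beta<1$ and $\eta>0$. Let $\cU$ be the open set of functions in $C^{n-1,\beta}(\Delta)$ whose Hessian is negative definite on $\Delta$. There is a meager set $\cM\subset\cU$ with the following property. If $\psi\in\cU\setminus\cM$ and an R-MDP has $\phi_s=\eta\cH+\psi$ at some state $s$, then it is not finitely simulated at $s$ on any nonempty open set of reward functions.
\end{theorem}

By Baire's theorem, $\cU\setminus\cM$ is dense in $\cU$. Hence, for $n\geq3$ and regularizers of this form, the order of smoothness that guarantees a finite simulation is exactly the number of actions.

The proof compares description lengths. Along an $(n-1)$-dimensional family of rewards, the value of a finite S-MDP can be specified to accuracy $\tau$ with $\tau^{-(n-1)/n-o(1)}$ bits. The exponent does not depend on the size of the S-MDP or on its noise. A class of regularizers with smoothness $\kappa$ requires order $\tau^{-(n-1)/\kappa}$ bits, which is more when $\kappa<n$.

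\section{Connection to Sparse Regularizers}\label{sec:sparse}

\subsection{Tsallis regularizers}

When optimal policies can give an action probability zero, there is a second obstruction to \eqref{eq:rep}. It comes from the curved surface of action values at which that action starts to be used.

\begin{proposition}\label{prop:sparse}
Let $\phi(\pi)=-\theta^{-1}\sum_a\pi_a^\theta$ with $\theta>1$ and $\theta\neq2$. If $n>1+\max\{2,\theta/(\theta-1)\}$, then no finite set of lotteries and integrable noise vector satisfy \eqref{eq:rep} for all $w\in\bbR^n$.
\end{proposition}

For $\theta=3$ the regularizer is a concave polynomial and the condition is $n\geq4$. Thus Theorem~\ref{th:main} does not extend to $\eta=0$ for these $n$.

\subsection{Discussion}

The model built for Theorem~\ref{th:main} has a simple description. In each period an unobserved coin selects one of two modes. With probability $1-\delta$ the agent makes a logit choice among lotteries, each carrying a fixed bonus. With probability $\delta$, which can be taken arbitrarily small, the agent makes a random utility choice among the original actions. The noise vector in \eqref{eq:rep} merges the two modes and need not have a joint density. If the mode is instead kept as a hidden state, the noise in each mode can be given a positive density, by adding a common Gaussian shock in the second mode.

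For inverse RL, the theorem says that observed states and actions cannot distinguish these regularizers from reward noise on unobserved options, even if the experimenter varies both the rewards and the dynamics. With one state and $\gamma=0$, it says that the regularized leader has the same action distribution as a perturbed leader over finitely many mixed actions.

Our construction gives no explicit bound on the number of lotteries. Appendix~\ref{app:number} shows that, for $n\geq3$, no bound in terms of $n$ alone exists.

\section{Conclusion}\label{sec:conclusion}

For the entropy plus a concave $C^n$ term, the gap between regularized and stochastic MDPs is closed by finitely many lotteries. With $n\geq3$ and any lower H\"older order $n-1+\beta$, it generically survives every finite enlargement in the sense of Definition~\ref{def:sim}. We have not determined whether \eqref{eq:rep} can hold for all $w$ for the quadratic regularizer, or for Tsallis exponents below one, when $n$ is arbitrary. We also leave open whether extra states overcome the obstruction in Proposition~\ref{prop:sparse}.

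\appendix

\section{Proofs of the Main Results}

Throughout the appendix, $d=n-1$.

\subsection{Proof of Theorem \ref{th:main}}

Since $\phi^*(w)=\eta(\cH+\psi/\eta)^*(w/\eta)$, we may take $\eta=1$ and rescale the noise at the end. We work in the variables $z_a=e^{w_a}$. Let $Z=[0,\infty)^n\setminus\{0\}$. For a function $u$ on $\Delta$, define
\[
F_u(z)=\ln\|z\|_1+u(z/\|z\|_1),\qquad z\in Z.
\]
For $u\in C^2(\Delta)$, the complex Hessian of $\zeta\mapsto F_u(|\zeta_1|^2,\ldots,|\zeta_n|^2)$ at $\zeta\in\bbC^n\setminus\{0\}$ is the form
\begin{equation}\label{eq:levi}
X\mapsto\sum_a\partial_aF_u(z)|X_a|^2+\sum_{a,b}\partial_a\partial_bF_u(z)\,\bar\zeta_aX_a\,\zeta_b\bar X_b,\qquad z_a=|\zeta_a|^2.
\end{equation}
Its kernel contains $\bbC\zeta$, because $F_u(tz)=F_u(z)+\ln t$. We call $u$ \emph{admissible} if \eqref{eq:levi} is positive for all $\zeta\neq0$ and all $X\notin\bbC\zeta$. It suffices to check orthogonal unit vectors $\zeta$ and $X$. By compactness, admissibility is therefore an open condition in $C^2(\Delta)$.

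\begin{lemma}\label{lem:regular}
There is an admissible $u\in C^n(\Delta)$ such that $\phi^*(w)=F_u(e^w)$ for all $w\in\bbR^n$.
\end{lemma}

\begin{proof}
Extend $\psi$ to a $C^n$ function on $\bbR^n$. For $z\in Z$, let $F(z)$ be the maximum of $\sum_a\pi_a\ln(z_a/\pi_a)+\psi(\pi)$ over the $\pi\in\Delta$ supported in the support of $z$. Then $\phi^*(w)=F(e^w)$ and $F(tz)=F(z)+\ln t$, so $F=F_u$ with $u=F|_\Delta$. The maximizer is unique and has the same support as $z$. Together with a multiplier $\lambda$, it is the unique solution of
\begin{equation}\label{eq:foc}
\pi_a=z_a\exp(\partial_a\psi(\pi)-\lambda)\quad(a\in\cA),\qquad\sum_a\pi_a=1.
\end{equation}

The Jacobian of this system in $(\pi,\lambda)$ is invertible at every $z\in Z$. Indeed, an element $(\dot\pi,\dot\lambda)$ of its kernel satisfies
\[
\dot\pi_a=\pi_a\big((\nabla^2\psi\,\dot\pi)_a-\dot\lambda\big),\qquad\sum_a\dot\pi_a=0.
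\]
Thus $\dot\pi_a=0$ when $\pi_a=0$, and $\sum_{\pi_a>0}\dot\pi_a^2/\pi_a=\dot\pi^\top\nabla^2\psi\,\dot\pi\leq0$. This gives $\dot\pi=0$ and then $\dot\lambda=0$. By the implicit function theorem, $(\pi,\lambda)$ is $C^{n-1}$ on $Z$, up to the boundary. In particular $F=\lambda-\pi^\top\nabla\psi(\pi)+\psi(\pi)$ is continuous on $Z$. On the open orthant,
\[
\partial_aF(z)=\pi_a/z_a=\exp(\partial_a\psi(\pi)-\lambda).
\]
The right side is positive and $C^{n-1}$ on all of $Z$. Hence $u\in C^n(\Delta)$.

To check admissibility, let $A$ be the support of $\zeta$ and write $X_a=\zeta_at_a$ for $a\in A$. Then \eqref{eq:levi} equals
\[
\sum_{a\notin A}\partial_aF(z)|X_a|^2+\sum_{a,b\in A}M_{ab}t_a\bar t_b,
\]
where $M_{ab}=\partial\pi_a/\partial w_b$ is the Hessian of $F$ in the variables $w_a=\ln z_a$, $a\in A$. The matrix $M$ is real and positive semidefinite, because $F$ is convex in these variables. If $Mt=0$ for a real vector $t$, differentiating $\ln\pi_a=w_a+\partial_a\psi(\pi)-\lambda$ in the direction $t$ shows that all $t_a$ are equal. So the form vanishes only on $\bbC\zeta$.
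\end{proof}

We use the following result of \cite{Catlin,Zelditch}, which strengthens \cite{Tian}.

\medskip
\noindent\textbf{Bergman kernel theorem.}
\emph{Let $L$ be a holomorphic line bundle over a compact complex manifold of dimension $d$, with a smooth Hermitian metric $h$ of positive curvature. Give the holomorphic sections of $L^k$ the inner product defined by $h^k$ and the volume form of the curvature. Let $B_k=\sum_i|f_i|_{h^k}^2$, where $(f_i)$ is an orthonormal basis. Then, as $k\to\infty$, $k^{-d}B_k$ converges to a positive constant in $C^\ell$ for every $\ell$.}
\medskip

\begin{lemma}\label{lem:approx}
Let $u\in C^n(\Delta)$ be admissible and let $\tau>0$. There are an integer $k\geq1$ and numbers $c_\alpha>0$, indexed by the nonnegative integer vectors $\alpha$ with $\sum_a\alpha_a=k$, such that
\[
v(\sigma)=\frac1k\ln\sum_\alpha c_\alpha\sigma^\alpha\qquad\text{satisfies}\qquad\|v-u\|_{C^n(\Delta)}\leq\tau.
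\]
\end{lemma}

\begin{proof}
Polynomials are dense in $C^n(\Delta)$ and admissibility is open, so we may assume that $u$ is a polynomial. Let $L$ be the hyperplane bundle on $\bbC\bbP^d$. The sections of $L^k$ are the homogeneous polynomials $f$ of degree $k$. Define the metric by
\[
|f|_{h^k}^2=|f(\zeta)|^2e^{-kF_u(z)},\qquad z_a=|\zeta_a|^2.
\]
It is smooth, and admissibility says that its curvature is positive. The metric is invariant under rotations of the individual coordinates, so the monomials $\zeta^\alpha$ are orthogonal. Put $c_\alpha=k^{-d}\|\zeta^\alpha\|^{-2}$ and let $v_k$ be the corresponding function. Then
\[
(v_k-u)(z/\|z\|_1)=\frac1k\ln\big(k^{-d}B_k(\zeta)\big),
\]
which tends to zero in $C^{2n}(\bbC\bbP^d)$.

It remains to pass from $\zeta$ to $z$. On the part of $\Delta$ where $\sigma_n$ is the largest coordinate, use the smooth coordinates $z_a=\sigma_a/\sigma_n\in[0,1]$, $a<n$, and write $v_k-u=E_k(z)$. Restricting to real points $\zeta=(x,1)$ shows that $E_k(x_1^2,\ldots,x_d^2)\to0$ in $C^{2n}([-1,1]^d)$. For a smooth function $E$ of one variable and $g(x)=E(x^2)$, we have
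\[
E'(x^2)=\frac12\int_0^1g''(tx)\,dt.
\]
Applying this identity once for each derivative in $z$ gives $E_k\to0$ in $C^n([0,1]^d)$. The other $n-1$ parts of $\Delta$ are handled in the same way.
\end{proof}

The next lemma verifies the classical conditions of \cite{McFadden} in a neighborhood of the logit model.

\begin{lemma}\label{lem:correct}
There is $\tau_n>0$ with the following property. If $\|f\|_{C^n(\Delta)}\leq\tau_n$, then there is an integrable $\xi\in\bbR^n$ such that $F_f(e^w)=\bbE[\max_a\{w_a+\xi_a\}]$ for all $w$. The differences $(\xi_a-\xi_n)_{a<n}$ have a positive joint density.
\end{lemma}

\begin{proof}
Put $W(w)=F_f(e^w)$ and $\sigma=e^w/\|e^w\|_1$. By homogeneity,
\[
\frac{\partial W}{\partial w_a}=\sigma_a\,\partial_aF_f(\sigma),\qquad
\frac{\partial^nW}{\partial w_1\cdots\partial w_n}=\Big(\prod_a\sigma_a\Big)\,\partial_1\cdots\partial_nF_f(\sigma).
\]
On $\Delta$ we have $\partial_1\cdots\partial_nF_f=(-1)^d\,d!+O(\|f\|_{C^n})$. For small enough $\tau_n$, therefore,
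\begin{equation}\label{eq:density}
0<(-1)^d\frac{\partial^nW}{\partial w_1\cdots\partial w_n}\leq2\,d!\prod_a\sigma_a\qquad\text{on }\bbR^n.
\end{equation}

For $x\in\bbR^d$, let $P(x)=(\partial W/\partial w_n)(-x,0)$. Its mixed derivative $\partial_1\cdots\partial_dP$ is positive by \eqref{eq:density}. If some $x_a\to-\infty$, then $\sigma_n\to0$ and so $P\to0$. If all $x_a\to+\infty$, then $\partial W/\partial w_a\to0$ for $a<n$. The partial derivatives of $W$ sum to one, so $P\to1$. Hence $P$ is the distribution function of a vector $(\xi_1,\ldots,\xi_d)$ with a positive density. By \eqref{eq:density} this density is at most $2\,d!\,e^{-\|x\|_\infty}$, so the vector is integrable.

Set $\xi_n=0$ and let $G$ be the surplus function of $\xi$. Then
\[
\frac{\partial G}{\partial w_n}=\bbP[\xi_a\leq w_n-w_a\text{ for all }a<n]=\frac{\partial W}{\partial w_n},
\]
so $W-G$ does not depend on $w_n$. As $w_n\to\infty$, we have $G-w_n\to0$ and $W-w_n\to f(0,\ldots,0,1)$. Thus $W-G$ is this constant, and we add it to every $\xi_a$.
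\end{proof}

We now prove the theorem. Take $u$ from Lemma~\ref{lem:regular}. By openness, $u/(1-\delta)$ is admissible for all small $\delta>0$. Fix such a $\delta$. Lemma~\ref{lem:approx} gives $v$ with $\|v-u/(1-\delta)\|_{C^n}\leq\delta\tau_n$. Then
\[
f=\frac{u-(1-\delta)v}{\delta}
\]
satisfies $\|f\|_{C^n}\leq\tau_n$, and $F_u=(1-\delta)F_v+\delta F_f$. With $\xi$ from Lemma~\ref{lem:correct}, we obtain
\begin{equation}\label{eq:modes}
\phi^*(w)=\frac{1-\delta}{k}\ln\sum_\alpha c_\alpha e^{\alpha^\top w}+\delta\,\bbE\Big[\max_a\{w_a+\xi_a\}\Big],\qquad w\in\bbR^n.
\end{equation}

Let the $g_\alpha$ be independent Gumbel variables with mean zero and unit scale, independent of $\xi$. Let $\mathbf e_a$ be the $a$th unit vector. Index the lotteries by pairs $(\alpha,a)$ and put
\[
p_{\alpha,a}=(1-\delta)\frac\alpha k+\delta\mathbf e_a,\qquad
\epsilon_{\alpha,a}=\frac{1-\delta}{k}(\ln c_\alpha+g_\alpha)+\delta\xi_a.
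\]
The maximum of $p_{\alpha,a}^\top w+\epsilon_{\alpha,a}$ splits into a maximum over $\alpha$ and a maximum over $a$. Their expectations are the two terms of \eqref{eq:modes}, which proves (i).

Both maximizers are almost surely unique. The vector $\bbE[p_{j^*}]$ is a subgradient of the right side of \eqref{eq:rep}, so it equals $\nabla\phi^*(w)$. This proves (ii).

Finally, apply the construction at each state. By (i), the two Bellman operators coincide for all $r$, $q$ and $\gamma$, so their fixed points coincide. By (ii), the executed action at each visit is distributed according to the regularized optimal policy. The noise is drawn afresh at each visit, so the laws of the trajectories agree. \qed

\subsection{Proof of Corollary \ref{cor:interior}}

Fix a state and write $\phi=\phi_s$. Let $B(\pi)=\sum_ae^{-\Lambda\pi_a}$, with $\Lambda$ so large that $B<1/4$ on $K$. The Hessian of $B$ is positive definite. Since $B\geq1$ on the boundary of $\Delta$, the set $\{B\leq3/4\}$ is a compact subset of $\ri\Delta$. Choose $\eta>0$ so that $\phi-\eta\cH$ has negative definite Hessian on this set. Let $\chi$ be a smooth function equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[3/4,\infty)$. Define
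\[
\psi=\chi(B)(\phi-\eta\cH)-C\,(B-1/4)_+^{n+1}\in C^n(\Delta).
\]
The second term is concave. The first has negative semidefinite Hessian where $B\leq1/2$ and where $B\geq3/4$. On the remaining compact set, the Hessian of $(B-1/4)_+^{n+1}$ is uniformly positive definite. So $\psi$ is concave for large $C$.

The concave function $\tilde\phi=\eta\cH+\psi$ equals $\phi$ near $K$. If the maximizer of $w^\top\pi+\phi(\pi)$ lies in $K$, it is a local, and hence global, maximizer of $w^\top\pi+\tilde\phi(\pi)$, with the same value. Whenever the optimal policy lies in $K$ at every state, $V^{\RE}$ therefore solves the Bellman equation for the regularizers $\tilde\phi_s$, with the same policy. We conclude by applying Theorem~\ref{th:main} to the $\tilde\phi_s$. \qed

\subsection{Proof of Theorem \ref{th:threshold}}\label{app:threshold}

All Euclidean spaces carry the maximum norm, and nets of functions refer to the supremum norm.

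\begin{definition}[Thin family]
A family $\cG$ of maps $\bbR^k\to\bbR^{k'}$ is \emph{thin} if it has the following two properties.
\begin{itemize}
\item[(a)] The Lipschitz constants of the $g\in\cG$ and the norms $\|g(0)\|$ are uniformly bounded.
\item[(b)] For all $\Lambda>0$ and $\nu>d/(d+1)$ there is $C$ such that, for every $f:[0,1]^d\to\bbR^k$ with supremum norm and Lipschitz constant at most $\Lambda$ and every $\tau\in(0,1)$, the set $\{g\circ f:g\in\cG\}$ has a $\tau$-net of size at most $\exp(C\tau^{-\nu})$.
\end{itemize}
\end{definition}

After changing $C$, the net can be taken inside the set that it covers. The main estimate is the next lemma, in which the exponent does not depend on $k$. Its proof uses a dyadic decomposition in each coordinate, as in the theory of mixed smoothness \cite{DTU}.

\begin{lemma}\label{lem:thin}
For all $k$ and $N$, the surplus functions $G$ on $\bbR^k$ with $|G(0)|\leq N$ form a thin family.
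\end{lemma}

\begin{proof}
Surplus functions are $1$-Lipschitz, which gives (a). For $k=1$ they are translations, so assume $k\geq2$. Fix $f$ as in (b). The constants below do not depend on $G$, $f$ or $\tau$. We use the classical bound \cite{KT} that a fixed ball of $C^\ell$, on a cube of dimension at most $k$, has a $\tau$-net of size $\exp(C_\ell\tau^{-k/\ell})$.

\emph{Decomposition.} Let $\Phi$ be a smooth distribution function whose density is supported in $[-1,1]$. Let $U\in\bbR^k$ have independent coordinates with this law, independent of the noise $\epsilon$ of $G$. The function $b(t)=\Phi(t)-\Phi(t/2)$ is supported in $[-2,2]$. Put $b_0=\Phi$ and $b_l(t)=b(2^lt)$ for $l\geq1$, so that $\Phi(2^Jt)=\sum_{l=0}^Jb_l(t)$. From
\[
\max_jy_j=\int_{\bbR}\Big(\mathbf 1\{t\geq0\}-\prod_j\mathbf 1\{y_j\leq t\}\Big)dt
\]
we obtain
\begin{equation}\label{eq:decomp}
\bbE\,G(y+2^{-J}U)=\bbE\,G(y+U)-\sum_{l\in\{0,\ldots,J\}^k\setminus\{0\}}G_l(y),
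\end{equation}
where
\[
G_l(y)=\bbE\int_{\bbR}\prod_jb_{l_j}(t-y_j-\epsilon_j)\,dt.
\]
Take $J=\lceil\log_2(1/\tau)\rceil$. The left side of \eqref{eq:decomp} is then within $\tau$ of $G(y)$. We cover each term on the right, composed with $f$, to accuracy $\tau'=\tau/(J+1)^k$. The first term lies in a fixed ball of $C^\ell([-\Lambda,\Lambda]^k)$, so the classical bound applies to it.

\emph{One term.} Fix $l\neq0$ and an index $i$ with $l_i=L:=\max_jl_j\geq1$. Define the linear map
\[
R(y)=\big(2^{l_j}(y_j-y_i)\big)_{j\neq i}\in\bbR^{k-1}.
\]
The substitution $t=y_i+\epsilon_i+2^{-L}t'$ gives $G_l(y)=2^{-L}\Gamma(R(y))$, where
\[
\Gamma(x)=\bbE\,K(x+R(\epsilon)),\qquad
K(x)=\int b(t')\prod_{j\neq i}\tilde b_j(2^{l_j-L}t'-x_j)\,dt'.
\]
Here $\tilde b_j=b$ if $l_j\geq1$, and $\tilde b_j=\Phi$ if $l_j=0$. The derivatives of $K$ of each order are bounded uniformly in $l$, and the same holds for $\Gamma$. Moreover, $K(x)=0$ unless $|x_j|\leq4$ for all $j\neq i$ with $l_j\geq1$.

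Partition $\bbR^{k-1}$ into half-open unit lattice cubes. Let $\cI$ be the set of cubes that meet the image of $R\circ f$. This set does not depend on $G$. The map $R\circ f$ is $2^{L+1}\Lambda$-Lipschitz on $[0,1]^d$, so $|\cI|\leq C2^{dL}$. Its coordinates with $l_j=0$ are bounded by $2\Lambda$. Together with the support property of $K$, this shows that every translate of $K$ is nonzero on at most $C$ cubes of $\cI$. Taking expectations,
\[
\sum_{I\in\cI}\sup_I|\Gamma|\leq C.
\]
Call $I\in\cI$ \emph{significant} if $2^{-L}\sup_I|\Gamma|>\tau'$. The number of significant cubes is at most
\[
C\min\{2^{dL},\,2^{-L}/\tau'\}\leq C\,(2^{dL})^{1/(d+1)}(2^{-L}/\tau')^{d/(d+1)}=C(\tau')^{-d/(d+1)}.
\]

To describe $G_l\circ f$ within $\tau'$, list the significant cubes. On each of them, specify an element of a $\tau'$-net of the $C^\ell$ ball containing $\Gamma$. On the other cubes, replace $\Gamma$ by zero. The logarithm of the number of such descriptions is at most
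\[
C_\ell\,(\tau')^{-d/(d+1)}\big(J+1+(\tau')^{-k/\ell}\big).
\]

\emph{All terms.} Summing over the $(J+1)^k$ terms gives a $2\tau$-net whose size has logarithm at most a fixed power of $J+1$ times $C_\ell\,\tau^{-d/(d+1)-k/\ell}$. Choosing $\ell$ large proves (b).
\end{proof}

\begin{lemma}\label{lem:closure}
Thin families have the following properties.
\begin{itemize}
\item[(i)] A single Lipschitz map is thin, and so is a family of affine maps with uniformly bounded coefficients. Subfamilies of thin families are thin. If $g_1$ and $g_2$ range over thin families, so do the pairs $(g_1,g_2)$ and the compositions $g_2\circ g_1$.
\item[(ii)] Let $\cT$ be a thin family of maps $T(x,y)$, each a $\bar\gamma$-contraction in $y$, where $\bar\gamma<1$. Let $Y_T(x)$ be the fixed point of $T(x,\cdot)$. Then $\{Y_T:T\in\cT\}$ is thin.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), only composition needs an argument. Take a $\tau$-net inside $\{g_1\circ f\}$. Its elements are uniformly bounded and Lipschitz. For each element $\tilde f$, take a $\tau$-net of $\{g_2\circ\tilde f\}$. The union of these nets is an $O(\tau)$-net of the required size.

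For (ii), property (a) follows from the contraction inequality. For (b), put $\cN_0=\{0\}$. Let $\cN_{i+1}$ be the union, over $y\in\cN_i$, of $\tau$-nets chosen inside $\{T(f(\cdot),y(\cdot)):T\in\cT\}$. The largest supremum norm or Lipschitz constant $a_i$ in $\cN_i$ satisfies $a_{i+1}\leq C+\bar\gamma a_i$, so it stays bounded. Thus $|\cN_i|\leq\exp(Ci\tau^{-\nu})$.

The distance $e_i$ from any $Y_T\circ f$ to $\cN_i$ satisfies $e_0\leq C$ and $e_{i+1}\leq\bar\gamma e_i+\tau$. For some $i=O(\ln(2/\tau))$, the set $\cN_i$ is therefore an $O(\tau)$-net. The logarithmic factor is absorbed because $\nu>d/(d+1)$ is arbitrary.
\end{proof}

For $\psi\in\cU$, write $\varphi_\psi(x)=(\eta\cH+\psi)^*(x,0)$, $x\in\bbR^d$. For a closed cube $Q\subset\bbR^d$ with nonempty interior, call a set $\cF\subset C(Q)$ \emph{small} if it has $\tau$-nets of size $\exp(C_\nu\tau^{-\nu})$ for all $\nu>d/n$ and $\tau\in(0,1)$. The restrictions to $Q$ of a thin family of functions on $\bbR^d$ form a small set.

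\medskip
\textbf{Step 1: simulation places $\varphi_\psi$ in one of countably many small sets.}

Consider the S-MDPs of Definition~\ref{def:sim}. Fix the dimension of $r$ and the numbers of states and actions. Fix also an integer that bounds $(1-\hat\gamma)^{-1}$, the coefficients of the affine reward map, and the absolute values of the surplus functions at zero. By Lemmas~\ref{lem:thin} and \ref{lem:closure}(i), the corresponding Bellman operators, as maps of $(r,V)$, form a thin family. By Lemma~\ref{lem:closure}(ii), so do the value maps $r\mapsto\hat V(r)$ at the designated state. Hence all value maps lie in a countable union of thin families.

Suppose that an R-MDP with $\phi_s=\eta\cH+\psi$ is simulated at $s$, on an open set $O$, by a value map $\hat V$. Take $r^0\in O$, with regularized value function $V^0$ and action values $w^0$. Put $x^0_a=w^0_{sa}-w^0_{sn}$ and $y^0=\varphi_\psi(x^0)$. For $x\in\bbR^d$ and $y\in\bbR$, with the convention $x_n=x_n^0=0$, define
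\[
r^{x,y}(a|s')=r^0(a|s')+\mathbf 1\{s'=s\}(x_a-x^0_a)-\gamma q(s|s',a)(y-y^0).
\]
Increase $V^0(s)$ by $y-y^0$ and leave the other values unchanged. Under $r^{x,y}$, the resulting action values are $w^0_{s'a}$ for $s'\neq s$, and $x_a+w^0_{sn}$ at $s$. When $y=\varphi_\psi(x)$, this vector solves the Bellman equation, and so $V^{\RE}(s;r^{x,y})=y+w^0_{sn}$. Thus $\varphi_\psi(x)$ is a fixed point in $y$ of
\[
T(x,y)=\gamma y+(1-\gamma)\big(V^{\RE}(s;r^{x,y})-w^0_{sn}\big).
\]
The map $y\mapsto V^{\RE}(s;r^{x,y})$ is nonincreasing and $\gamma/(1-\gamma)$-Lipschitz. The difference quotients of $T$ in $y$ therefore lie in $[0,\gamma]$.

Choose a closed cube $Q$ around $x^0$ and a closed interval $I$ around $y^0$, with rational endpoints, such that $\varphi_\psi(Q)\subset I$ and $r^{x,y}\in O$ on $Q\times I$. On $Q\times I$ we may replace $V^{\RE}(s;\cdot)$ by $\hat V$ in the formula for $T$. Let $\tilde T$ be $T$ preceded by the coordinatewise projection onto $Q\times I$. It is a $\gamma$-contraction in $y$ everywhere, and its fixed point at $x\in Q$ is $\varphi_\psi(x)$.

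The map $\tilde T$ is built from $\hat V$, the projection and affine maps. Fix the thin family containing $\hat V$, the sets $Q$ and $I$, and an integer bounding the affine coefficients and $(1-\gamma)^{-1}$. There are countably many such choices. For each, Lemma~\ref{lem:closure} shows that the possible fixed-point maps form a thin family. We obtain a countable list of cubes $Q$ and small sets $\cF\subset C(Q)$ such that every simulation forces $\varphi_\psi|_Q\in\cF$ for some pair in the list.

\medskip
\textbf{Step 2: a small set accounts for a nowhere dense set of regularizers.}

Let $\cF\subset C(Q)$ be small, and put $\cM_{\cF}=\{\psi\in\cU:\varphi_\psi|_Q\in\overline{\cF}\}$. This set is closed in $\cU$, because $\|\varphi_\psi-\varphi_{\psi'}\|_\infty\leq\|\psi-\psi'\|_\infty$. Suppose that it contains a ball around some $\psi_0$, and let $\kappa=n-1+\beta$.

Let $\pi(x)$ be the maximizer defining $\varphi_{\psi_0}(x)$. By the optimality conditions, $x\mapsto\pi(x)$ is a homeomorphism from $\bbR^d$ onto $\ri\Delta$. For small $\rho$, the set $\pi(Q)$ thus contains $N_\rho\geq c\rho^{-d}$ disjoint balls of radius $\rho$, with centers $\pi^i=\pi(x^i)$ and $x^i\in Q$. Let $\chi$ be a smooth function supported in the open unit ball, with $\chi(0)=1$. For $A\subset\{1,\ldots,N_\rho\}$, define
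\[
\psi_A(\pi)=\psi_0(\pi)+c'\rho^\kappa\sum_{i\in A}\chi\big((\pi-\pi^i)/\rho\big).
\]
The supports are disjoint, so $\|\psi_A-\psi_0\|_{C^{n-1,\beta}}\leq Cc'$ uniformly in $A$ and $\rho$. For a small fixed $c'>0$, all $\psi_A$ lie in $\cM_{\cF}$. In particular they are concave.

Let $i\in A\setminus A'$. Since $\psi_{A'}=\psi_0$ near $\pi^i$, concavity gives $\varphi_{\psi_{A'}}(x^i)=\varphi_{\psi_0}(x^i)$. Using $\pi^i$ as a feasible policy gives $\varphi_{\psi_A}(x^i)\geq\varphi_{\psi_0}(x^i)+c'\rho^\kappa$. So $\overline{\cF}$ contains $2^{N_\rho}$ functions at mutual distance at least $c'\rho^\kappa$. Since $\cF$ is small,
\[
c\rho^{-d}\leq C_\nu\,\rho^{-\kappa\nu}\qquad\text{for every }\nu>d/n\text{ and all small }\rho.
\]
As $\kappa<n$, we can take $\nu<d/\kappa$. Letting $\rho\to0$ gives a contradiction. Hence $\cM_{\cF}$ is nowhere dense.

The union $\cM$ of the sets $\cM_{\cF}$, over the list from Step 1, is meager and has the required property. \qed

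\subsection{Proof of Proposition \ref{prop:sparse}}

Let $\kappa=\max\{2,\theta/(\theta-1)\}$. Write $w=(x,0)$ with $x\in\bbR^d$, and put $\varphi(x)=\phi^*(x,0)$. Suppose \eqref{eq:rep} holds. Then $\varphi=\bbE f$, where $f$ is a random maximum of affine functions whose slopes lie in a fixed finite set $P\subset\bbR^d$.

\textbf{An upper bound on finite differences.}
For each nonempty $A\subset P$ whose affine hull is not $\bbR^d$, choose a nonzero vector $v_A$ orthogonal to all differences of elements of $A$. Let $v_1,\ldots,v_M$ list each $v_A$ at least twice, with $M>\kappa$. Define
\[
D_h=\prod_{i=1}^M(\mathsf S_{hv_i}-\mathrm{Id}),\qquad(\mathsf S_vf)(x)=f(x+v).
\]
Near a point whose set of active slopes is such an $A$, the derivative $\partial_{v_A}f$ is constant. The distribution $\partial_{v_1}\cdots\partial_{v_M}f$ therefore vanishes there. Every other subset of $P$ is the active set of at most one point.

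Now $D_hf$ is the integral of the translates of this distribution by $\sum_it_iv_i$, $t\in[0,h]^M$. So $D_hf$ vanishes outside at most $2^{|P|}$ balls of radius $Ch$. Since $f$ is Lipschitz, $|D_hf|\leq Ch$. The constants do not depend on the noise, and taking expectations gives
\begin{equation}\label{eq:diff}
\int_{\bbR^d}|D_h\varphi|\leq Ch^{d+1}=Ch^n.
\end{equation}
This holds for any choice of the signs of the $v_i$.

\textbf{A lower bound.}
Take $\bar\pi$ in the relative interior of the face $\{\pi_1=0\}$. Work near the point $w_a=\bar\pi_a^{\theta-1}-\bar\pi_n^{\theta-1}$. Let $\varphi_0$, $\pi^0$ and $\lambda$ be the value, maximizer and multiplier of \eqref{eq:conj} restricted to this face. They are smooth near this point, and
\[
\pi^0_a=(w_a-\lambda)^{1/(\theta-1)}\quad(a\geq2),\qquad\sum_{a\geq2}\pi^0_a=1.
\]
The function $g=w_1-\lambda$ vanishes at the chosen point. Its gradient in $w$ there is $\mathbf e_1-\omega$, where $\omega$ is the probability vector on $\{2,\ldots,n\}$ proportional to $(\bar\pi_a^{2-\theta})_{a\geq2}$.

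Since $\theta\neq2$, the vector $\omega$ ranges over the relative interior of the face as $\bar\pi$ varies. No vector $(v_i,0)$ has all its coordinates equal, so we can choose $\bar\pi$ with $\partial_{v_i}g\neq0$ for every $i$. After changing signs, $\partial_{v_i}g\geq\mu>0$ for every $i$ on a neighborhood of the chosen point.

The optimality conditions give $\varphi=\varphi_0$ where $g\leq0$. Where $g>0$, the policy $(1-t)\pi^0+t\mathbf e_1$ shows that, for small $t>0$,
\[
\varphi-\varphi_0\geq tg-Ct^{\min\{\theta,2\}}.
\]
We have $(\kappa-1)\min\{\theta,2\}=\kappa$. Taking $t$ to be a small multiple of $g^{\kappa-1}$ therefore gives $\varphi-\varphi_0\geq cg^\kappa$.

Consider the points $x$ in a smaller neighborhood for which $x'=x+h\sum_iv_i$ satisfies $\mu h/2\leq g(x')\leq\mu h$. For small $h$, they have volume at least $ch$. All other evaluation points of $D_h$ at such an $x$ have $g\leq0$, so $D_h(\varphi-\varphi_0)(x)\geq ch^\kappa$. Also $D_h\varphi_0(x)=O(h^M)$, with $M>\kappa$. Hence $\int|D_h\varphi|\geq ch^{\kappa+1}$ for small $h$. This contradicts \eqref{eq:diff}, because $n>\kappa+1$. \qed

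\section{The Number of Lotteries}\label{app:number}

Fix $n\geq3$, $\eta>0$ and $m$. We show that some concave polynomial $\psi$ needs more than $m$ lotteries in Theorem~\ref{th:main}.

Let $\cF_N$ be the set of functions $x\mapsto G(p_1^\top(x,0),\ldots,p_m^\top(x,0))$ on $[0,1]^d$, where $p_j\in\Delta$ and $G$ is a surplus function with $|G(0)|\leq N$. By Lemmas~\ref{lem:thin} and \ref{lem:closure}, each $\cF_N$ is small. Fix any $\beta\in(0,1)$. Step 2 of Section~\ref{app:threshold} and Baire's theorem give $\psi\in\cU$ such that the restriction of $\varphi_\psi$ to $[0,1]^d$ lies in no $\overline{\cF_N}$.

Choose polynomials $\psi_i\to\psi$ in $C^2(\Delta)$. They are concave for large $i$, the numbers $\varphi_{\psi_i}(0)$ are bounded, and $\varphi_{\psi_i}\to\varphi_\psi$ uniformly. If all of these concave polynomials had representations with at most $m$ lotteries, the restriction of $\varphi_\psi$ would lie in some $\overline{\cF_N}$, a contradiction.

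\end{document}
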